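\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{{\bf 1}_n}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Quantum Speedup for Sparse Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention is the part of a large language model whose cost is quadratic in the
context length $n$. Guo, Song, Yang and Zhang showed that if each row has at
most $k$ large scores and all other scores lie in $[-\eta,0]$, then a quantum
algorithm finds a sparse plus rank-one approximation of the attention matrix,
with normalized error $O(\eta)$, in time $\wt O(n^{1.5}k^{0.5}d)$. Their proof
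combines a chain of additive error estimates with a quoted theorem on finding
all marked items. We prove their result from first principles with two lemmas of
one paragraph each. The first deduces the error bounds from a single entrywise
inequality. The second shows by induction that one fixed Grover circuit returns
each large entry with probability at least $1/(4nk)$, so it suffices to repeat
that circuit. No external theorem is used.
\end{abstract}

\section{Introduction}

Large language models are built on the Transformer~\cite{vsp17}, in which every
token is compared with every other token. For $n$ tokens of dimension $d$, doing
this directly takes $O(n^2d)$ time. The operation in question is the following.

\begin{definition}[Attention]\label{def:att}
For $Q,K,V\in\R^{n\times d}$, call the entries of $QK^\top$ \emph{scores}, and
let $A:=\exp(QK^\top)$ entrywise. Write $D(M):=\diag(M\one)$ for the diagonal
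matrix of row sums of $M$. Then $\mathsf{Att}(Q,K,V):=D(A)^{-1}AV$.
\end{definition}

Guo, Song, Yang and Zhang~\cite{gsyz} obtained a quantum speedup when few scores
are large. They locate the large scores by quantum search and replace the others
by zero. Two things must then be proved: that the replacement changes little,
and that the search is fast. We keep their approximation and simplify both
arguments.

For the error, they estimate entries and row sums additively, bound the row sums
from below, and perturb numerator and denominator separately, once without $V$
and once with $V$ \cite[Lemmas 4.3--4.5 and 5.2]{gsyz}. We observe that the true
normalized matrix is entrywise at least $1-\eta$ times the approximate one.
Both have row sums one, and this alone forces them to be close.

For the search, they quote a theorem that lists all marked items
\cite[Theorem 3.1]{gsyz} and apply it to each row. The usual proofs of that
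theorem make each search likely to find \emph{some} marked item. The right number
of Grover iterations then depends on how many items are marked, which is why
those proofs guess or estimate that number. We ask instead for the probability
of finding a \emph{given} marked item. As long as we stop early, this probability
hardly depends on how many others there are. One circuit therefore serves for
the whole matrix, and a union bound finishes the proof.

\subsection{Our Results}

The approximation is obtained by clipping $A$ from below.

\begin{definition}[Clipped matrix]\label{def:B}
Let $B_{i,j}:=\max\{A_{i,j},1\}$ and
$S:=\{(i,j)\in[n]^2 : (QK^\top)_{i,j}>0\}$.
\end{definition}

\begin{theorem}[Quantum approximation of the attention matrix]\label{thm:main}
Let $k\in[n]$, $\eta\ge0$ and $\delta\in(0,1/2)$. Suppose that
\begin{itemize}
\item {\bf Condition 1.} Each row of $QK^\top$ has at most $k$ positive entries.
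\item {\bf Condition 2.} Every entry of $QK^\top$ is at least $-\eta$.
\end{itemize}
Then a quantum algorithm outputs $B$, in the form given by Part~1, with
probability at least $1-\delta$, and
\begin{itemize}
\item {\bf Part 1.} $B=B_1+\one\one^\top$, where $B_1$ has at most $k$ nonzero
entries in each row.
\item {\bf Part 2.} $\|D(A)^{-1}A-D(B)^{-1}B\|_\infty\le\eta$.
\item {\bf Part 3.} The worst-case running time is $\wt O(n^{1.5}k^{0.5}d)$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. This statement contains the main theorem
\cite[Theorem 1.3]{gsyz}. The hypothesis there is that each row has at most $k$
scores that are at least $\tau$, where $\tau\ge2\log n$, and that its other
scores lie in $[-\eta,0]$. Since $\tau\ge0$, this implies both of our conditions,
and their matrix $B$ is the clipped matrix. Their time bound
$\wt O(n(\sqrt{nk}\,d+kd))$ equals ours because $k\le n$. They leave the failure
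probability of quantum search implicit, and we display it as $\delta$.

Our algorithm needs neither $\tau$ nor $\eta$. It is simplest when the bound $k$
is given, and Appendix~\ref{app:k} shows how to do without that too. The
application to inference follows from the same two lemmas.

\begin{theorem}[Informal version of Theorem~\ref{thm:inference}]
Under the same conditions, $\mathsf{Att}(Q,K,V)$ can be computed to entrywise
error $2\eta\|V\|_\infty$ in quantum time $\wt O(n^{1.5}k^{0.5}d)$.
\end{theorem}

\section{Related Work}

\paragraph{Quantum attention computation.}
The theorem, the matrix $B$ and the idea of finding its large entries by Grover
search are due to~\cite{gsyz}. That paper also gives a classical algorithm and a
classical lower bound, which we do not revisit. Li~\cite{li26} combines sampling
with adaptive quantum search to approximate attention and its gradients, under
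different assumptions and without free QRAM.

\paragraph{Perturbation of softmax.}
Edelman, Goel, Kakade and Zhang \cite[Corollary A.7]{egkz22} prove
$\|\mathrm{softmax}(x)-\mathrm{softmax}(y)\|_1\le2\|x-y\|_\infty$ by bounding a
Jacobian. This already implies Lemma~\ref{lem:error} up to a factor of two.
Alman and Song~\cite{as23} use the fact that entrywise relative error survives
normalization. Our proof starts from the same fact and subtracts the common part
of two distributions, as in Doeblin's classical argument for Markov chains.

\paragraph{Finding all marked items.}
Boyer, Brassard, H{\o}yer and Tapp~\cite{bbht98} find one of an unknown number of
marked items by drawing iteration counts at random from growing ranges. To list
all items, one can remove each from the oracle when it is found. De Graaf and
de Wolf~\cite{gw02} do so using exact Grover search. As van Apeldoorn, Gribling
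and Nieuwboer~\cite{agn23} explain, removal costs extra gates unless a writable
quantum memory is available. They give algorithms without that overhead. The
simplest \cite[Section 3.2]{agn23} is the closest to ours: it collects coupons
with a truncated version of the algorithm of~\cite{bbht98}, and is analyzed by a
tail bound for sums of geometric variables. Kessler, Alonso and
S\'anchez~\cite{kas23} analyze coupon collection at a fixed Grover depth in terms
of the number of marked items. See \cite[Section 2.7]{gcp26} for a survey. Our
proof of Theorem~\ref{thm:main} also collects coupons, but needs no schedule of
depths, no counting and no removal.

\paragraph{Stopping Grover's search early.}
Bounding the gain of each iteration through inversion about the average is
Grover's original method for one marked item~\cite{g96}. Aaronson and Ambainis
\cite[Section 5.1]{aa05} use the rotation picture to show that $T$ iterations
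multiply a sufficiently small success probability by order $T^2$.
Lemma~\ref{lem:sample} is a per-item form of this known fact, which we prove in
Grover's manner without angles. Our contribution is the short, complete proof
that these ideas give when combined.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:error} states the
error lemma, and Section~\ref{sec:alg} gives the sampling lemma and the
algorithm. Section~\ref{sec:inference} treats inference, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminary}\label{sec:prelim}

\subsection{Notations and Model}

Inequalities between matrices are entrywise, and
$\|M\|_\infty:=\max_{i,j}|M_{i,j}|$. The notation $\wt O$ hides factors
polylogarithmic in $n$, $d$ and $1/\delta$. We use the cost model
of~\cite{gsyz}. Arithmetic operations, including $\exp$, have unit cost. The
matrices $Q$ and $K$ are stored in QRAM, so a score can be computed and
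uncomputed in superposition in time $\wt O(d)$.

\subsection{Grover's Iteration}

We use one register holding a pair of indices, each on $\lceil\log_2n\rceil$
qubits. It has $N$ basis states, where $n^2\le N<4n^2$. The pairs in $S$ are
\emph{marked}, and all others, including those outside $[n]^2$, are unmarked. We
describe the state $N^{-1/2}\sum_xv_x|x\rangle$ by the vector $v\in\R^N$, so
the uniform superposition is the all-ones vector.

\begin{definition}[The sampler]\label{def:sample}
For $s\ge1$, the circuit $\mathsf{Sample}(s)$ starts from the all-ones vector and
repeats the following two steps $T:=\lfloor\frac12\sqrt{N/s}\rfloor$ times.
\begin{itemize}
\item {\bf Step 1.} Negate every marked coordinate.
\item {\bf Step 2.} Replace every coordinate $v_x$ by $2\mu-v_x$, where $\mu$ is
the current mean of all $N$ coordinates.
\end{itemize}
It then measures the register, obtaining $x$ with probability $v_x^2/N$.
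\end{definition}

Step~1 computes a score, flips the phase if the pair is marked, and uncomputes.
Step~2 is the unitary $H(2|0\rangle\langle0|-I)H$, where $H$ applies a Hadamard
gate to each qubit, and it takes $O(\log N)$ gates. So one iteration takes time
$\wt O(d)$.

\section{Clipping and Perturbation Error}\label{sec:error}

One lemma bounds the error both without and with $V$. Sparsity plays no role in
it. The proof is in Appendix~\ref{app:error}.

\begin{lemma}[Error]\label{lem:error}
Let $\eta\ge0$, and suppose that every score is at least $-\eta$. Put
$P:=D(A)^{-1}A$ and $\wt P:=D(B)^{-1}B$. Then
\begin{itemize}
\item {\bf Part 1.} $\|P-\wt P\|_\infty\le\eta$.
\item {\bf Part 2.} Each row of $P-\wt P$ has $\ell_1$ norm at most $2\eta$. Hence
$\|PV-\wt PV\|_\infty\le2\eta\|V\|_\infty$ for all $V\in\R^{n\times d}$.
\end{itemize}
\end{lemma}

\section{Quantum Algorithm for the Clipped Matrix}\label{sec:alg}

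We need only one property of the sampler, which is proved in
Appendix~\ref{app:sample}.

\begin{lemma}[Sampling]\label{lem:sample}
If $|S|\le s$, then $\mathsf{Sample}(s)$ returns each $x\in S$ with probability
at least $1/(4s)$.
\end{lemma}

Condition~1 gives $|S|\le nk$, so Algorithm~\ref{alg:main} takes $s=nk$ and
repeats.

\begin{algorithm}[!ht]
\caption{Constructing the clipped matrix}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{ClippedMatrix}{$Q,K,k,\delta$}
\State Run $\mathsf{Sample}(nk)$ independently
$R:=\lceil4nk\ln(nk/\delta)\rceil$ times
\State Discard unmarked outcomes, remove duplicates by sorting, and call the
result $F$
\State \Return the sparse matrix $B_1$ with entry $A_{i,j}-1$ at each
$(i,j)\in F$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Quantum Attention Computation}\label{sec:inference}

\begin{theorem}[Inference]\label{thm:inference}
Under the conditions of Theorem~\ref{thm:main}, a quantum algorithm running in
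time $\wt O(n^{1.5}k^{0.5}d)$ outputs a matrix $Y\in\R^{n\times d}$ such that,
with probability at least $1-\delta$,
\[
\|\mathsf{Att}(Q,K,V)-Y\|_\infty\le2\eta\|V\|_\infty .
\]
\end{theorem}

\begin{proof}
Obtain $B_1$ from Theorem~\ref{thm:main}. Since $BV=B_1V+\one(\one^\top V)$ and
$B\one=B_1\one+n\one$, we can compute $Y:=D(B)^{-1}BV$ in further time $O(nkd)$,
and $nkd\le n^{1.5}k^{0.5}d$. The error bound is Part~2 of
Lemma~\ref{lem:error}.
\end{proof}

When $\|V\|_\infty\le\eta$, the error is at most $2\eta^2$, which recovers
\cite[Theorem 6.1]{gsyz}. This assumption on $V$ is stated in their Lemma~5.2,
from which that theorem takes its error bound. It is not repeated in the theorem
itself, but some such bound is needed because the error is linear in $V$.

\section{Conclusion}\label{sec:conclusion}

The quantum speedup for sparse attention rests on two facts. Clipping has small
relative error, which normalization preserves. A Grover circuit that is stopped
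early gives every marked item a fair chance of being returned. The proof uses no
gap between large and small scores, and it covers rows with no large score. The
quantum part of Algorithm~\ref{alg:main} consists of independent runs of a single
circuit with read-only access to $Q$ and $K$.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
Appendix~\ref{app:main} deduces Theorem~\ref{thm:main} from the two lemmas, and
Appendices~\ref{app:error} and~\ref{app:sample} prove them. Together they form the
entire proof. Appendix~\ref{app:k} is a supplement that is not used elsewhere.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The matrix $B-\one\one^\top$ equals $A_{i,j}-1$ on $S$ and zero elsewhere. So
Part~1 follows from Condition~1, and Algorithm~\ref{alg:main} is correct whenever
$F=S$. We always have $F\subseteq S$. Since $|S|\le nk$, Lemma~\ref{lem:sample}
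and a union bound give
\[
\Pr[F\ne S]\le nk\Big(1-\frac1{4nk}\Big)^{R}\le nk\,e^{-R/(4nk)}\le\delta .
\]
Part~2 is Part~1 of Lemma~\ref{lem:error}. For Part~3, each run uses
$T\le\sqrt{n/k}$ iterations, because $N<4n^2$, and one more score to process its
outcome. Sorting takes time $\wt O(R)$. As $R=\wt O(nk)$ and $k\le n$, the total
time is $\wt O(R(T+1)d)=\wt O(n^{1.5}k^{0.5}d)$.
\end{proof}

\section{Omitted Proof in Section~\ref{sec:error}}\label{app:error}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Wherever $A$ and $B$ differ, $1-\eta\le e^{-\eta}\le A_{i,j}<1=B_{i,j}$. Thus
$(1-\eta)B\le A\le B$. In particular $D(A)\le D(B)$, so
\[
P\ \ge\ D(B)^{-1}A\ \ge\ (1-\eta)\wt P .
\]
The rows of $P$ and $\wt P$ sum to one. Hence $P-(1-\eta)\wt P$ and $\eta\wt P$
are both nonnegative with all row sums equal to $\eta$. Their difference,
$P-\wt P$, therefore has entries in $[-\eta,\eta]$ and rows of $\ell_1$ norm at
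most $2\eta$.
\end{proof}

\section{Omitted Proof in Section~\ref{sec:alg}}\label{app:sample}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Assume $S\ne\emptyset$ and put $p:=|S|/N$, so that $2pT^2\le1/2$. After $t$
iterations, let $a_t$ be the common value of the marked coordinates and $\mu_t$
the mean of all coordinates. Step~1 subtracts $2pa_t$ from the mean and Step~2
preserves the mean, so
\[
a_0=\mu_0=1,\qquad \mu_{t+1}=\mu_t-2pa_t,\qquad a_{t+1}=a_t+2\mu_{t+1}.
\]
We claim that for $0\le t\le T$,
\[
1-2pt^2\le\mu_t\le1\qquad\text{and}\qquad t+1\le a_t\le2t+1 .
\]
This holds for $t=0$. If it holds for some $t<T$, then
\[
1\ \ge\ \mu_{t+1}\ \ge\ 1-2pt^2-2p(2t+1)\ =\ 1-2p(t+1)^2\ \ge\ \tfrac12 .
\]
Hence $1\le a_{t+1}-a_t\le2$, and the claim holds for $t+1$. Each marked pair is
therefore returned with probability $a_T^2/N\ge(T+1)^2/N\ge1/(4s)$.
\end{proof}

\section{When the Sparsity Is Not Given}\label{app:k}

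\begin{lemma}
Under Condition~1, the set $S$, and hence $B$, can be found with probability at
least $1-\delta$ in worst-case time $\wt O(n^{1.5}k^{0.5}d)$ without knowing $k$.
\end{lemma}

\begin{proof}
Proceed in stages $s=1,2,4,\dots,2N$. In stage $s$, run $\mathsf{Sample}(g)$
exactly $\lceil8s\ln(4N/\delta)\rceil$ times for each power of two $g\in[s,2N]$.
Let $F$ be the set of marked outcomes. If $|F|<s$, stop and output $F$.

Put $m:=|S|$. Stage $s$ takes time
$\wt O(sd\sum_g\sqrt{N/g})=\wt O(\sqrt{Ns}\,d)$. We stop at the latest in the
first stage with $s>m$, where $s\le2nk$. This gives the time bound.

For correctness, fix $s$ and let $g$ be the least power of two with
$g\ge\max\{m,s\}$. Split $S$ into $\min\{m,s\}$ groups whose sizes differ by at
most one. Each group has at least $g/(2s)$ elements: if $m\le s$ then $g=s$, and
otherwise $g/(2s)$ is an integer below $m/s$. By Lemma~\ref{lem:sample}, one run
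of $\mathsf{Sample}(g)$ hits a given group with probability at least $1/(8s)$,
so the stage misses it with probability at most $\delta/(4N)$. There are fewer
than $4N$ groups over all stages. So with probability at least $1-\delta$, every
stage that is run has $|F|\ge\min\{m,s\}$. In that event, $|F|<s$ forces $F=S$.
\end{proof}

\end{document}
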